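# Recovering Every Point Set from $O(d\log n)$ Sorted Random Projections in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiset of $n$ points in $\mathbb R^d$ can be encoded by projecting it on $D$ directions and sorting each projection. We study how to decode it when the directions are Gaussian and the points may be chosen after seeing them. Our first contribution is a polynomial-time algorithm which, with high probability over one draw of $O(d\log n)$ directions, recovers every such multiset to any desired accuracy. As $d,n\to\infty$ it needs only $(1+o(1))\,d\log_2 n$ directions. This matches the known lower bound for injectivity, including the constant. Earlier lattice algorithms required the points to be fixed before the directions are drawn.

Our second contribution is a list recovery algorithm that needs only $O(d+\log n)$ directions. It solves universal unlabeled sensing from the optimal $2d$ measurements in polynomial time, answering the complexity question left open by Unnikrishnan, Haghighatshoar and Vetterli. It also solves universal real phase retrieval from the optimal $2d-1$ measurements. Like earlier lattice methods, our algorithms need polynomially many correct bits of each measurement.

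## 1 Introduction

Models that take sets as input need a representation that ignores the order of the elements. A common choice is to project the elements on a few random directions and sort each projection. This is the permutation-invariant embedding of [3], and it is also what a Monte Carlo estimate of the sliced Wasserstein distance computes [9]. Sorting discards the correspondence between values in different projections, so it is unclear when the set can be recovered, and at what cost.

Two lines of work address this. The first asks how many directions make the encoding injective on all multisets of size $n$ [3, 9, 20, 21]. The second gives efficient algorithms. In particular, [1] recovers a point set from $d+1$ Gaussian directions by lattice reduction, provided the set is fixed before the directions are drawn.

This proviso is a real restriction. An embedding is sampled once and then applied to features or synthetic data that have been optimized against it. For such inputs $d+1$ directions do not even determine the set, since about $d\log_2 n$ are necessary [9]. We know of no earlier polynomial-time decoder that handles all inputs with $O(d\log n)$ Gaussian directions. The same gap appears in unlabeled sensing. There $2d$ measurements determine every signal [23], but the lattice algorithm of [15] is guaranteed only for a signal fixed in advance.

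**Our Contributions.** We close both gaps.

**Inverting sorted projections.** We give a polynomial-time decoder that succeeds on all multisets simultaneously. Its number of directions is optimal up to a constant factor for all $d,n\ge2$, and up to a factor $1+o(1)$ when both are large.

**List recovery.** Given a list of $n$ possible values for each of $O(d+\log n)$ Gaussian directions, we approximate all points consistent with the lists in polynomial time. The lists may be arbitrary. Lattice reduction may then return many spurious short vectors, and our main technical step is an efficient search of the space that they span.

**Unlabeled sensing and phase retrieval.** For both problems we obtain polynomial-time algorithms that work for all signals at the exact uniqueness threshold.

## 2 Previous Related Work

**Uniqueness.** In the plane, almost all choices of $D$ directions determine every set of $2^{\Omega(D/\log D)}$ points [21]. In $\mathbb R^d$, the work of [9] shows that $n(d-1)+1$ directions in general position suffice, and that more than $(d-1)\lfloor\log_2 2n\rfloor$ are necessary. The same question is the subject of the recent preprint [20]. Our contribution is the decoder. We prove the uniqueness estimate that it needs, using the reduction to linear systems on edge-colored graphs from [21], and we claim no priority for uniqueness itself.

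**Algorithms.** The lattice approach of [18] was adapted to sorted projections in [1] and to regression with shuffled responses in [15]. We start from a lattice of the same kind. For directions chosen on the moment curve, interpolation and factoring [2] decode all inputs from about $nd$ projections. For phase retrieval, semidefinite programming recovers all signals from $Cd$ Gaussian measurements, for a sufficiently large constant $C$ [6].

**List recovery of codes.** Subspace designs, and their analysis by Wronskians [13], are standard tools for list recovery. For lists of size $n$, the algorithm of [11] confines the answers to a set of size quasi-polynomial in $n$. The work of [5] uses the discrete Brascamp–Lieb inequality [8] to prove that there are only polynomially many answers, and asks whether this can be made algorithmic. We apply their counting argument to each intermediate list of our algorithm.

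**One random draw for all inputs.** The Carbery–Wright inequality [7] is combined with a union bound in [10] to obtain robust hitting sets. In [12] this combination is applied to bounded-size substitutes for a dataset, so that one draw of Gaussian regressors certifies every synthetic dataset. Our Lemma B.1 is an argument of this kind, with small integer matrices as the substitutes.

## 3 Problem Definition

Let $n\ge2$ and $D\ge d\ge2$, and put $M:=nD$. The matrix $A\in\mathbb R^{D\times d}$ has iid $N(0,1)$ entries and rows $a_1,\dots,a_D$. Norms are Euclidean unless marked otherwise. We write
$$u\lesssim v\quad\text{if}\quad u\le 2^{M^C}v\ \text{ for an absolute constant }C.$$

Each algorithm receives a rational precision $\delta>0$, rational approximations of the $a_j$ with error at most $\delta$, and rational lists $S_j=(s_{j,1},\dots,s_{j,n})$ for $j\in[D]$. Running time counts bit operations. The algorithms use one prime with $\mathrm{poly}(M)$ bits, which is independent of the input and can be found once in expected polynomial time. They are otherwise deterministic.

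**List Recovery.** A point $x$ of the unit ball is *consistent* if $\langle a_j,x\rangle$ is within $\delta$ of an entry of $S_j$ for every $j$. The goal is to output a small set that approximates every consistent point.

**Point Set Recovery.** The lists *encode* a multiset $\{x_1,\dots,x_n\}$ in the unit ball if each $S_j$ can be reordered so that $|s_{j,i}-\langle a_j,x_i\rangle|\le\delta$ for all $i$. The goal is to approximate the multiset. The $x_i$ are arbitrary real vectors. They may coincide, lie arbitrarily close together, and depend on $A$.

## 4 Our Results

**List Recovery.** Let $\Lambda:=d+\lceil\log_2M\rceil$.

**Theorem 4.1.** *Let $\varepsilon\in(0,1)$ and $\Lambda\le(1-\varepsilon)D$. With probability at least $1-2^{-M}$ over $A$, the following holds for all $\delta$ and all lists. Algorithm 1 outputs at most $n^{2/\varepsilon}$ points, and every consistent point is at distance $\lesssim\delta$ from one of them. The running time is $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ times a polynomial in the input length.*

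Below, $A^+$ is the pseudo-inverse of $A$, and $S$ is the $D\times M$ matrix defined by $(Sv)_j=\sum_is_{j,i}v_{j,i}$.

> **Algorithm 1: List Recovery**
>
> 1. Apply LLL reduction to the lattice $\{(v,\ \delta^{-1}(I-AA^+)Sv):v\in\mathbb Z^M\}$. Let $r$ be the last index whose Gram–Schmidt vector has norm at most $\sqrt{2D}$. If there is none, output the empty set.
> 2. Let $B\in\mathbb Z^{M\times r}$ consist of the $v$-parts of the first $r$ basis vectors. Split it into blocks $B_1,\dots,B_D$ of $n$ rows each.
> 3. Compute a subspace $K_*\subseteq\mathbb Q^r$ maximizing $\sum_j\dim(K\cap\ker B_j)-\Lambda\dim K$.
> 4. Using Proposition B.5, find all $u\in K_*^\perp$ such that $B_ju\in\{e_1,\dots,e_n\}+B_jK_*$ for every $j$. Output the points $A^+SBu$.

**Point Set Recovery.** Let $\ell:=\lceil\log_22n\rceil$. The following is our main theorem.

**Theorem 4.2.** *Let $D>(d+9)(\ell+\log_2\ell+1)$. With probability at least $1-2^{-M}$ over $A$, the following holds for all $\delta$ and all multisets $\{x_1,\dots,x_n\}$ in the unit ball. Given any lists that encode the multiset, Algorithm 2 runs in polynomial time and outputs $\hat x_1,\dots,\hat x_n$ with*
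$$\min_{\pi}\ \max_i\|x_i-\hat x_{\pi(i)}\|\lesssim\delta,$$
*where $\pi$ ranges over the permutations of $[n]$.*

> **Algorithm 2: Point Set Recovery** (the thresholds are given in Appendix C.3)
>
> 1. Run Algorithm 1 with $\varepsilon=1/2$.
> 2. Discard candidates that are far from some list. Thin the rest until they are well separated.
> 3. In each direction, cluster the projected candidates and count the list entries near each cluster. Solve the resulting linear system for the multiplicities of the candidates.

**Unlabeled Sensing and Phase Retrieval.**

**Theorem 4.3.** *Each of the following tasks has a polynomial-time algorithm which, with probability at least $1-2^{-D}$ over $A$, has error at most $2^{\mathrm{poly}(D)}\delta$ for all $\delta$ and all $x$ in the unit ball.*

*(a) For $D\ge2d$, recover $x$ from any $y$ with $\|y-\Pi Ax\|_\infty\le\delta$, where $\Pi$ is an arbitrary unknown permutation matrix.*

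*(b) For $D\ge2d-1$, recover $x$ up to sign from any $y$ with $\|y-|Ax|\|_\infty\le\delta$.*

**Discussion of Our Results.** By [9], for any $D\le(d-1)\lfloor\log_22n\rfloor$ directions, two different multisets have the same sorted projections. The number of directions in Theorem 4.2 exceeds this by a bounded factor, which tends to $1$ as $d,n\to\infty$. The thresholds $2d$ and $2d-1$ in Theorem 4.3 are necessary for uniqueness [23, 4].

Accuracy $\eta$ requires $\log_2(1/\eta)+\mathrm{poly}(M)$ correct bits per measurement. Thus the theorems settle the complexity of noiseless inversion, but they do not give tolerance to inverse-polynomial noise.

The theorems do not follow from a fixed-input guarantee by a union bound over a net of point sets. The precision needed by such a guarantee grows with the size of the net, and so outruns the resolution of the net. Indeed, that argument would give recovery from $d+1$ directions, which the lower bound rules out.

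**Organization of the Paper.** Section 5 outlines the proofs, and Appendix A states the published results that we use. Appendices B, C and D prove Theorems 4.1, 4.2 and 4.3.

## 5 Overview of our Techniques

**Proof Outline of Theorem 4.1.** A consistent point selects one entry from each list. The indicator vector of this selection is short in the lattice, so it lies in the column space of $B$. Whatever the lists and the precision are, $B$ has only $\mathrm{poly}(M)$ bits. We can therefore take a union bound over $B$.

The linear map $F=A^+SB$ sends $\ker B_j$ almost into $a_j^\perp$. A Wronskian argument shows that, for generic directions, these constraints force $F$ to vanish on $K_*$. Anti-concentration makes this quantitative. Modulo $K_*$, the kernels of the $B_j$ form a subspace design: on average each contains at most a $1-\varepsilon$ fraction of the dimension of any subspace.

At this point $O(\log M)$ of the lists determine a solution, but enumerating their entries takes quasi-polynomial time. We instead maintain the solutions modulo a subspace $K$. Guessing entries from a constant number of lists shrinks $K$ by a large constant factor. We then enlarge $K$ until the quotient is again a design, which costs a smaller factor. The enlargement forgets some of what was guessed, and in return only polynomially many candidates survive. Each round halves $\dim K$.

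**Proof Outline of Theorem 4.2.** We show that among $N\le\ell n$ well-separated points, an average point collides with another in at most $(d+9)\log_2N$ directions. The proof is an induction that removes one direction at a time and charges its collisions to an entropy potential. It follows that fewer than $\ell n$ candidates survive the thinning, and that the counting equations determine their multiplicities.

**Proof Outline of Theorem 4.3.** Both tasks are instances of list recovery. We return the candidate that best fits the measurements.

## 6 Conclusions

Sorted Gaussian projections can be inverted on all inputs in polynomial time, with asymptotically the fewest directions that make them injective. For unlabeled sensing and real phase retrieval, efficient universal recovery is possible exactly at the uniqueness threshold. It remains open how many Gaussian directions an efficient point set decoder needs when the noise is only inverse-polynomially small.

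## A Preliminaries for Appendix

### A.1 Anti-concentration and lattice reduction

**Theorem A.1** ([7, Theorem 8]). *There is an absolute constant $C$ such that every polynomial $P$ of degree $k\ge1$ in iid standard Gaussians with $\mathbb EP^2\ge1$ satisfies $\Pr[|P|\le\alpha]\le Ck\alpha^{1/k}$ for all $\alpha>0$.*

**Theorem A.2** ([19]). *From a rational basis of a lattice, one can compute in polynomial time a basis $b_1,b_2,\dots$ whose Gram–Schmidt vectors $b_k^*$ satisfy $\|b_i\|^2\le2^{k-1}\|b_k^*\|^2$ for all $i\le k$.*

### A.2 Subspace designs

Let $P_1,\dots,P_D$ be linear maps on a finite-dimensional space $E$. For a subspace $U\subseteq E$, define
$$\Phi_\lambda(U):=\sum_j\dim(U\cap\ker P_j)-\lambda\dim U=(D-\lambda)\dim U-\sum_j\dim P_jU .$$
The maps form a *$\lambda$-design* if $\Phi_\lambda(U)\le0$ for every $U$.

For a subspace $K$, the *induced maps* on $E/K$ send $z+K$ to $P_jz+P_jK$. Their functional at $U/K$ equals $\Phi_\lambda(U)-\Phi_\lambda(K)$. Hence, if $K$ maximizes $\Phi_\lambda$ among the subspaces containing some fixed subspace, the induced maps on $E/K$ form a $\lambda$-design.

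Throughout, $H$ denotes Shannon entropy in natural units.

**Theorem A.3** ([8]; entropic form in [5, Theorem 1.8]). *If $P_1,\dots,P_D$ form a $\lambda$-design over a finite field and $\lambda<D$, then every random $Z\in E$ satisfies $(D-\lambda)H(Z)\le\sum_jH(P_jZ)$.*

### A.3 Maximizing over subspaces

The *defect* of equally sized matrices $N_1,\dots,N_k$ is the maximum of $\dim W-\dim\sum_iN_iW$ over subspaces $W$ of their domain. For any $g\times g$ matrices $R_i$, the kernel of $\sum_iN_i\otimes R_i$ has dimension at least $g$ times the defect.

**Theorem A.4** ([14]). *Over $\mathbb Q$, and over $\mathbb F_p$ when $p$ exceeds a fixed polynomial in the dimensions, a deterministic polynomial-time algorithm finds a subspace attaining the defect. It also finds $g\ge1$ and $g\times g$ matrices $R_i$ for which the kernel above has dimension exactly $g$ times the defect.*

The result is stated in [14] for square matrices. The rectangular case follows by padding with zeros.

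**Lemma A.5.** *Over these fields, for $0\le\lambda<D$ with $2\lambda\in\mathbb Z$, one can maximize $\Phi_\lambda$ in polynomial time among the subspaces containing a given subspace. Moreover, integer matrices of total bit length $b$ that form a $\lambda$-design over $\mathbb Q$ also form one modulo every prime $p>2^{\mathrm{poly}(b)}$.*

*Proof.* By passing to induced maps, we may assume that the given subspace is zero. Listing each map twice and doubling $\lambda$ doubles $\Phi_\lambda$, so we may assume that $\theta:=D-\lambda$ is an integer.

For $j\in[D]$ and $c\in[\theta]$, let $N_{j,c}$ send $(z_1,\dots,z_\theta)\in E^\theta$ to $P_jz_c$, placed in the $j$th summand of the direct sum of the codomains. Given $W\subseteq E^\theta$, let $U\subseteq E$ be the span of all components of its vectors. Then $\sum_{j,c}N_{j,c}W=\bigoplus_jP_jU$, and $\dim W\le\theta\dim U$ with equality when $W=U^\theta$. So the defect equals $\max\Phi_\lambda$, and an optimal $W$ yields an optimal $U$.

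For a design over $\mathbb Q$ the defect is zero. After clearing denominators, Theorem A.4 gives an injective integer matrix $\sum N_{j,c}\otimes R_{j,c}$ of bit length $\mathrm{poly}(b)$. It has a nonzero maximal minor of size at most $2^{\mathrm{poly}(b)}$, so it stays injective modulo every larger prime. The defect modulo such a prime is therefore zero. ∎

## B Proof of Theorem 4.1

### B.1 Union bound over small linear systems

Let $\mathbf A$ be a $D\times d$ matrix of indeterminates with rows $\mathbf a_j$. A *pencil* is a matrix with at most $M^3$ rows and columns whose entries are linear forms in $\mathbf A$, with integer coefficients of absolute value at most $2^{M^3}$.

Put $R:=4^M$. A real $D\times d$ matrix $A'$ is *good* if its rows have norm at most $R$ and
$$|\det G(A')|\ge2^{-M^{c_1}}$$
for every square pencil $G$ whose determinant is not the zero polynomial.

**Lemma B.1.** *There are absolute constants $c_1,c_2$ such that, with probability at least $1-2^{-M}$, every matrix whose rows are within $2^{-M^{c_2}}$ of those of $A$ is good.*

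*Proof.* There are at most $2^{M^{15}}$ square pencils. A nonzero determinant $P$ is an integer polynomial of degree between $1$ and $M^3$. Its Hermite expansion shows that $\mathbb EP(A)^2$ is at least the square of any top-degree coefficient, and hence at least $1$.

By Theorem A.1 and a union bound, for $c_1$ large enough, all these determinants satisfy $|P(A)|\ge2\cdot2^{-M^{c_1}}$ except with probability $2^{-M-1}$. By Markov's inequality, all rows of $A$ have norm at most $R/2$ except with probability $4dD/R^2\le2^{-M-1}$. On matrices with rows of norm at most $R$, each determinant has Lipschitz constant $\lesssim1$. A large enough $c_2$ now gives the claim. ∎

We condition on this event from now on. If $\delta>2^{-M^{c_2}}$, the origin approximates every point of the unit ball to within $\lesssim\delta$, and the algorithms simply return it. Otherwise the rational matrix given as input is good, and using it changes each projection by at most $\delta$. After doubling $\delta$, we may therefore assume that **$A$ is good, rational and known exactly.**

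**Lemma B.2.** *Let $G$ be a pencil, and let $c$ be a rational vector orthogonal to the kernel of $G$ over the field $\mathbb Q(\mathbf A)$. Then $|\langle c,y\rangle|\lesssim\|c\|\,\|G(A)y\|$ for all real $y$. In particular, $\|y\|\lesssim\|A'y\|$ whenever $A'$ consists of at least $d$ rows of $A$.*

*Proof.* If $G=0$ then $c=0$. Otherwise let $G_0$ be a largest square submatrix of $G$ with nonzero determinant, on rows $I$ and columns $J$. The row vector $c$ lies in the row space of $G$, which is spanned by the rows $G_I$. Comparing the columns in $J$ gives the polynomial identity
$$\det(G_0)\,c=c_J\,\mathrm{adj}(G_0)\,G_I .$$
Evaluate it at $A$ and multiply by $y$. The adjugate has norm $\lesssim1$, and $1/|\det G_0(A)|\lesssim1$ because $A$ is good. For the last statement, let $G$ consist of the chosen rows of $\mathbf A$, and let $c$ range over the coordinate vectors. ∎

### B.2 Subspaces on which every solution vanishes

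Let $T,t_1,\dots,t_D$ be indeterminates. The next lemma counts zeros of a Wronskian as in [13], using a generalized Wronskian as in [22].

**Lemma B.3.** *Let $U\subseteq\mathbb Q[T,t_1,\dots,t_D]$ be a $\mathbb Q$-subspace of dimension $N\ge1$ whose elements have degree less than $d$ in $T$. Let $k_j$ be the dimension of the space of multiples of $T-t_j$ in $U$. Then*
$$\sum_jk_j\le(d-1+\log_2N)\,N .$$

*Proof.* Define the commuting derivations $\partial_0=\partial/\partial T+\sum_j\partial/\partial t_j$ and $\partial_j=\partial/\partial t_j$. None of them raises the degree in $T$. For $i\ne j$, including $i=0$, we have $\partial_i(T-t_j)=0$, so $\partial_i$ preserves divisibility by $T-t_j$.

Let $f=(f_1,\dots,f_N)$ be a basis of $U$, and consider the rows $\partial^\alpha f$ for $\alpha\in\mathbb Z_{\ge0}^{D+1}$. The $\partial_i$ are the partial derivatives in the coordinates $(T,t_1-T,\dots,t_D-T)$. So the values of the rows at the origin are, up to factorials, the coefficients of $f$ in these coordinates. These values have rank $N$. Hence the rows have rank $N$ over $\mathbb Q(T,t_1,\dots,t_D)$.

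Scan the rows in graded lexicographic order. Let $\mathcal A$ be the set of the $N$ indices whose rows are independent of all earlier rows. If $\alpha\notin\mathcal A$, applying $\partial_i$ to the dependence shows that $\alpha+e_i\notin\mathcal A$. Thus $\mathcal A$ is closed downwards, and each of its elements has at most $\log_2N$ nonzero coordinates. With $N_j:=|\{\alpha\in\mathcal A:\alpha_j>0\}|$, this gives $\sum_{j\ge1}N_j\le N\log_2N$.

The polynomial $\mathcal W:=\det(\partial^\alpha f)_{\alpha\in\mathcal A}$ is nonzero and has degree at most $(d-1)N$ in $T$. Changing the basis of $U$ multiplies it by a constant. For a given $j$, choose a basis whose first $k_j$ elements are multiples of $T-t_j$. In those $k_j$ columns, all entries outside $N_j$ rows are multiples of $T-t_j$. By the Leibniz formula, $(T-t_j)^{\max(k_j-N_j,0)}$ divides $\mathcal W$. These factors are coprime, so $\sum_j(k_j-N_j)\le(d-1)N$. ∎

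**Lemma B.4.** *Let $B_1,\dots,B_D$ be rational matrices with $r\le M$ columns, and let $K_*\subseteq\mathbb Q^r$ maximize their functional $\Phi_\Lambda$. Suppose that $F\in\mathbb Q(\mathbf A)^{d\times r}$ satisfies $\langle\mathbf a_j,Fu\rangle=0$ for all $j$ and all $u\in\ker B_j$. Then $FK_*=0$.*

*Proof.* Consider the equations for $u\in K_*\cap\ker B_j$ as a linear system for the restriction of $F$ to $K_*$. We show that it has full column rank. Specialization cannot increase rank, so it suffices to do this for $\mathbf a_j=(1,t_j,\dots,t_j^{d-1})$.

Suppose that the specialized system has a nonzero solution $F'$, and clear its denominators. Then $f(u):=\sum_{l=1}^d(F'u)_l\,T^{l-1}$ is a nonzero $\mathbb Q$-linear map from $K_*$ to $\mathbb Q[T,t_1,\dots,t_D]$. It sends $K_*\cap\ker B_j$ to multiples of $T-t_j$. Let $U=f(K_*)$ and $N=\dim U\le M$. Since $\Phi_\Lambda(K_*)\ge\Phi_\Lambda(\ker f)$, the numbers $k_j$ of Lemma B.3 satisfy
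$$\sum_jk_j\ \ge\ \sum_j\big[\dim(K_*\cap\ker B_j)-\dim(\ker f\cap\ker B_j)\big]\ \ge\ \Lambda N .$$
This contradicts Lemma B.3, because $\Lambda>d-1+\log_2N$. ∎

### B.3 Exact list recovery in a design

**Proposition B.5.** *Let integer matrices $P_1,\dots,P_D$ form a $\Lambda$-design on $\mathbb Q^e$, with $\Lambda\le(1-\varepsilon)D$. Let $Y_1,\dots,Y_D$ be sets of at most $n$ integer vectors, and let $b$ be the total bit length of these data. There are at most $n^{2/\varepsilon}$ vectors $z\in\mathbb Q^e$ with $P_jz\in Y_j$ for all $j$. Given a prime $p>2^{\mathrm{poly}(b)}$, they can be listed in time $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}\mathrm{poly}(b,\log p)$.*

*Proof.* We work modulo $p$, so that bit lengths do not grow from round to round. Since $\Lambda<D$, the $P_j$ have no nonzero common kernel vector. By Cramer's rule, the numerators and denominators of every solution are at most $2^{\mathrm{poly}(b)}$. For $p$ large enough, each solution therefore reduces modulo $p$ and is recovered from its reduction by rational reconstruction [17, Section 5.10]. By Lemma A.5, the maps form a $\Lambda$-design on $E=\mathbb F_p^e$. So it suffices to solve the problem over $\mathbb F_p$, reconstruct each answer, and check it over $\mathbb Q$.

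Put $\Lambda':=(D+\Lambda)/2$ and $k:=\lceil\varepsilon^{-1}\ln(4/\varepsilon)\rceil$. Both $\Lambda'-\Lambda$ and $D-\Lambda'$ are at least $\varepsilon D/2$. We maintain a subspace $K$ and a list $\mathcal L$ of at most $n^{2/\varepsilon}$ cosets of $K$ which cover all solutions. Initially $K=E$ and $\mathcal L=\{E\}$. While $K\neq0$, we perform the following round.

*Shrinking.* By the design property, for every subspace $U$ some $j$ has $\dim(U\cap\ker P_j)\le(1-\varepsilon)\dim U$. Choosing $j_1,\dots,j_k$ greedily gives
$$K^\circ:=K\cap\ker P_{j_1}\cap\dots\cap\ker P_{j_k},\qquad\dim K^\circ\le\tfrac{\varepsilon}{4}\dim K .$$
Take a coset in $\mathcal L$ and values $y_i\in Y_{j_i}$ for $i\in[k]$. The vectors $z$ of the coset with $P_{j_i}z=y_i$ for all $i$ form a coset of $K^\circ$, or the empty set. Trying all choices gives at most $n^{2/\varepsilon+k}$ cosets of $K^\circ$, which cover all solutions.

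*Enlarging.* Use Lemma A.5 to compute a subspace $K'\supseteq K^\circ$ maximizing $\Phi_{\Lambda'}$. The $\Lambda$-design property and maximality give
$$-(\Lambda'-\Lambda)\dim K'\ \ge\ \Phi_{\Lambda'}(K')\ \ge\ \Phi_{\Lambda'}(K^\circ)\ \ge\ -\Lambda'\dim K^\circ .$$
Hence $\dim K'\le(2/\varepsilon)\dim K^\circ\le\frac12\dim K$.

*Pruning.* Replace each coset $z+K^\circ$ by $z+K'$ and remove duplicates. Keep $z+K'$ only if $P_jz\in Y_j+P_jK'$ for every $j$. The resulting list $\mathcal L'$ still covers all solutions.

The induced maps on $E/K'$ form a $\Lambda'$-design, and each of them takes at most $n$ values on $\mathcal L'$. If $\mathcal L'$ is nonempty, applying Theorem A.3 to a uniform element of it gives
$$(D-\Lambda')\ln|\mathcal L'|\le D\ln n .$$
So $|\mathcal L'|\le n^{2/\varepsilon}$, and we continue with $(K',\mathcal L')$.

Each round at least halves $\dim K$. When $K=0$, the list contains every solution and has at most $n^{2/\varepsilon}$ elements. ∎

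### B.4 The lattice and completing the proof

By Lemma B.2, $A$ has full column rank and $\|A^+\|\lesssim1$. Let $x$ be consistent. Let $v\in\{0,1\}^M$ select from each $S_j$ one entry within $\delta$ of $\langle a_j,x\rangle$. Then $\|Sv-Ax\|\le\sqrt D\,\delta$, so
$$\|A^+Sv-x\|\lesssim\delta\qquad\text{and}\qquad\|(I-AA^+)Sv\|\le\sqrt D\,\delta. \tag{1}$$
The lattice vector associated with $v$ thus has norm at most $\sqrt{2D}$.

A lattice vector whose last nonzero basis coefficient has index $i$ has norm at least $\|b_i^*\|$. By the choice of $r$, we get $v=Bu$ for some $u\in\mathbb Z^r$. By Theorem A.2, the first $r$ basis vectors have norm at most $2^{M/2}\sqrt{2D}\le2^M$. In particular $B$ has $\mathrm{poly}(M)$ bits. It has full column rank, so Cramer's rule gives $\|u\|\lesssim1$.

Let $F:=A^+SB$. If $w\in\ker B_j$, then $(SBw)_j=0$, and therefore
$$|\langle a_j,Fw\rangle|=\big|\big((I-AA^+)SBw\big)_j\big|\le2^M\delta\,\|w\|_1. \tag{2}$$
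By Cramer's rule, each $\ker B_j$ has an integer basis with entries at most $(M2^M)^M\le2^{M^3}$. The equations $\langle\mathbf a_j,F'w\rangle=0$ for these basis vectors $w$ form a pencil in the entries of an unknown matrix $F'$. By Lemma B.4, every element of its kernel vanishes on $K_*$. Apply Lemma B.2 to the functionals $F'\mapsto(F'w)_l$ for $w\in K_*$ and $l\in[d]$. Together with (2), this gives
$$\|Fw\|\lesssim\delta\,\|w\|\qquad\text{for all }w\in K_*. \tag{3}$$

By Lemma A.5, $K_*$ is computed in time $\mathrm{poly}(M)$. Let the columns of an integer matrix $C$ be a basis of $K_*^\perp$, and let $Q_j$ be an integer matrix with kernel $B_jK_*$. Both can be computed with $\mathrm{poly}(M)$ bits. The maps $P_j:=Q_jB_jC$ represent the induced maps on $\mathbb Q^r/K_*$, so they form a $\Lambda$-design. Proposition B.5 with $Y_j:=\{Q_je_1,\dots,Q_je_n\}$ performs Step 4 of Algorithm 1 within the stated bounds on time and output size. Here $b\le\mathrm{poly}(M)$, so one prime serves all inputs.

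Finally, let $\hat u$ be the orthogonal projection of $u$ on $K_*^\perp$. Each $B_ju$ is a coordinate vector, so Step 4 finds $\hat u$. By (1) and (3),
$$\|F\hat u-x\|\le\|F(\hat u-u)\|+\|A^+Sv-x\|\lesssim\delta .$$
This proves Theorem 4.1. ∎

## C Proof of Theorem 4.2

### C.1 An entropy bound for collisions

For a finitely supported distribution $\mu$, let $J(\mu):=-\sum_z(1-\mu_z)\ln(1-\mu_z)$ be its *extropy* [16]. Let $h$ be the binary entropy function.

Suppose that the atoms of $\mu$ are the leaves of a finite rooted tree. For an internal node $\nu$, let $q_\nu$ be its mass and let $\mu_\nu$ be the conditional distribution of its children. A child is *light* if its $\mu_\nu$-probability is at most $1/2$. Let $\theta_\nu$ be the total $\mu_\nu$-probability of the light children, and let $\eta_\nu:=1-\max\mu_\nu$.

**Lemma C.1.** *We have $h(1-\max\mu)\le J(\mu)\le H(\mu)$. Moreover, there are numbers $\sigma_\nu\ge0$ such that*
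$$\sum_\nu q_\nu J(\mu_\nu)=J(\mu)+\sum_\nu\sigma_\nu, \tag{4}$$
$$\min(q_\nu,1-q_\nu)\,J(\mu_\nu)\le2\sigma_\nu,\qquad\min(q_\nu\theta_\nu,1-q_\nu)\le4\sigma_\nu. \tag{5}$$

*Proof.* Put $c_k=1/(k(k+1))$. Expanding the logarithm gives $J(\mu)=\sum_{k\ge1}c_k(1-\sum_z\mu_z^{k+1})$. Telescoping along the tree gives
$$1-\sum_z\mu_z^{k+1}=\sum_\nu q_\nu^{k+1}\Big(1-\sum_b\mu_\nu(b)^{k+1}\Big).$$
So (4) holds with
$$\sigma_\nu:=q_\nu\sum_{k\ge1}c_k\,(1-q_\nu^k)\Big(1-\sum_b\mu_\nu(b)^{k+1}\Big).$$
We drop the subscript $\nu$ from $q,\theta,\eta,\sigma$. We have $\sigma\ge q(1-q)J(\mu_\nu)$ and $\min(q,1-q)\le2q(1-q)$, which gives the first part of (5).

For the second part, put $s=\min(1-q,\eta)$. We use $\sum_b\mu_\nu(b)^{k+1}\le(1-\eta)^k$ and $1-(1-s)^k\ge ks/(1+(k-1)s)$. They give
$$\sigma\ \ge\ q\sum_{k\ge1}c_k\big(1-(1-s)^k\big)^2\ \ge\ \frac q2\sum_{k\ge1}\frac{s^2}{(1+(k-1)s)(1+ks)}\ =\ \frac{qs}2 .$$
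Since $\theta\le\min(1,2\eta)$, we obtain $\min(q\theta,1-q)\le2qs\le4\sigma$.

The function $-(1-x)\ln(1-x)$ is concave and vanishes at $0$, so merging atoms cannot increase $J$. Also $J=H$ on distributions with two atoms. This gives $J(\mu)\ge h(1-\max\mu)$. Applying (4) and the chain rule to a binary tree gives $J(\mu)\le H(\mu)$. ∎

For a random polynomial $Z$, write $Z^{<a}$ and $Z^{\ge a}$ for its parts of degree less than $a$ and at least $a$ in $T$. With $I$ denoting mutual information, define
$$\Delta(Z):=\sum_{a=1}^{d-1}I(Z^{<a};Z^{\ge a})\ \le\ (d-1)H(Z).$$

**Lemma C.2.** *Let $f$ map a finite nonempty set $V$ to polynomials in $\mathbb Q[T,t_1,\dots,t_D]$ of degree less than $d$ in $T$. Let $E_1,\dots,E_D$ be matchings on $V$ such that $f(v)-f(v')$ is a nonzero multiple of $T-t_j$ for each $\{v,v'\}\in E_j$. Let $Z=f(v)$ for a uniform $v\in V$. Then*
$$\frac{2\ln2}{|V|}\sum_j|E_j|\ \le\ \Delta(Z)+10\big(H(Z)-J(Z)\big)\ \le\ (d+9)H(Z).$$

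*Proof.* The second inequality is immediate. We prove the first by induction on $D$, which in this lemma may be any nonnegative integer. The case $D=0$ follows from $J\le H$.

Write $Z=\sum_iZ_it_D^i$. Consider the tree whose nodes at depth $i$ are the classes of $V$ on which $Z_{<i}:=(Z_0,\dots,Z_{i-1})$ is constant. For a node $\nu$ at depth $i$, the distribution $\mu_\nu$ is the law of $Z_i$ given $\nu$.

*Splitting $\Delta$ along the tree.* Fix $a$, and write $x=Z^{<a}$ and $y=Z^{\ge a}$, with coefficients $x_i,y_i$ in $t_D$. For $\nu$ at depth $i$, define
$$\kappa_{a,\nu}:=\mathrm{KL}\big(\text{law of }x_i\text{ given }\nu\ \big\|\ \text{law of }x_i\text{ given that }x_{<i}\text{ has its value on }\nu\big).$$
The chain rule gives
$$H(x)=\sum_iH(x_i\mid Z_{<i})+\sum_\nu q_\nu\kappa_{a,\nu},\qquad H(y)\ge\sum_iH(y_i\mid Z_{<i}),\qquad H(Z)=\sum_iH(Z_i\mid Z_{<i}).$$
Substitute these in $I(x;y)=H(x)+H(y)-H(Z)$ and sum over $a$. With $\kappa:=\sum_{a,\nu}q_\nu\kappa_{a,\nu}$, we get
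$$\Delta(Z)\ge\sum_\nu q_\nu\Delta(\mu_\nu)+\kappa. \tag{6}$$

*The first $D-1$ matchings.* For $j<D$, the endpoints of an edge of $E_j$ part at a unique node $\nu$, say at depth $i$. Their coefficients of $t_D^i$ differ by a nonzero multiple of $T-t_j$. Apply the induction hypothesis to each $\nu$, with these coefficients and the edges that part at $\nu$. Summing with weights $q_\nu$, and using (4) and (6), gives
$$\frac{2\ln2}{|V|}\sum_{j<D}|E_j|\ \le\ \Delta(Z)+10\big(H(Z)-J(Z)\big)-\kappa-10\sum_\nu\sigma_\nu. \tag{7}$$

*The last matching.* Let $\{v,v'\}\in E_D$, with $f(v)-f(v')=(T-t_D)g$. Let $g_0T^{a-1}$ be the lowest nonzero term of $g$ as a polynomial in $T$. Then $1\le a\le d-1$ and
$$\big(f(v)-f(v')\big)^{<a}=-t_D\,g_0\,T^{a-1}.$$
Let $i$ be the order of vanishing of this polynomial at $t_D=0$. It is strictly larger than the order of $g$, which equals the order of $f(v)-f(v')$. So $v$ and $v'$ lie in different nodes $\nu,\nu'$ at depth $i$. For $x=Z^{<a}$, they agree on $x_{<i}$ and differ on $x_i$.

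Assign $v$ to $\nu$ and $v'$ to $\nu'$. Call an endpoint light if it lies in a light child of its assigned node. We claim that
$$2\ln2\le\kappa_{a,\nu}+\kappa_{a,\nu'}+2J(\mu_\nu)+2J(\mu_{\nu'})+2\ln2\cdot\#\{\text{light endpoints}\}. \tag{8}$$
This is trivial if an endpoint is light. Otherwise $\eta_\nu,\eta_{\nu'}<1/2$. The event $x_i=x_i(v)$ has probability $\alpha\ge1-\eta_\nu$ given $\nu$, and probability $\alpha'\le\eta_{\nu'}$ given $\nu'$. The two divergences have the same reference law. Applying data processing to this event, and then minimizing over the reference law, gives
$$\kappa_{a,\nu}+\kappa_{a,\nu'}\ \ge\ 2h\Big(\frac{\alpha+\alpha'}2\Big)-h(\alpha)-h(\alpha')\ \ge\ 2\ln2\,(1-\eta_\nu-\eta_{\nu'})-h(\eta_\nu)-h(\eta_{\nu'}).$$
The last step uses $h((1+u)/2)\ge(1-|u|)\ln2$, which follows from concavity. Concavity and Lemma C.1 also give $2\eta_\nu\ln2\le h(\eta_\nu)\le J(\mu_\nu)$, and likewise for $\nu'$. This proves (8).

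The endpoints assigned to $\nu$ are distinct elements of $\nu$, and their partners are distinct elements outside $\nu$. So they form at most a $\min(q_\nu,1-q_\nu)$ fraction of $V$. The light ones form at most a $\min(q_\nu\theta_\nu,1-q_\nu)$ fraction. Summing (8) over $E_D$ and using (5),
$$\frac{2\ln2}{|V|}|E_D|\ \le\ \kappa+(4+8\ln2)\sum_\nu\sigma_\nu\ \le\ \kappa+10\sum_\nu\sigma_\nu .$$
Adding this to (7) completes the induction. ∎

### C.2 Separated points have few collisions

**Lemma C.3.** *There is a number $1\le\Gamma\lesssim1$, depending only on $M$, with the following property. Let $W\subset\mathbb R^d$ have $N$ points, where $1\le N\le M$. For each $j$, partition $W$ into classes on which $\langle a_j,\cdot\rangle$ varies by at most $\tau$. Suppose that more than $(d+9)N\log_2N$ pairs $(j,w)$ have $w$ in a class of size at least two in the $j$th partition. Then two points of $W$ are within $\Gamma\tau$ of each other.*

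*Proof.* Arrange each class of size at least two in the $j$th partition as a directed cycle of color $j$. Let $e(W')$ be the number of arcs inside $W'\subseteq W$. Choose a minimal nonempty $W'$ with
$$e(W')>(d+9)|W'|\log_2|W'|. \tag{9}$$
Such a set exists by assumption, and it has at least two elements. Introduce unknown $d$-vectors $z_w$ for $w\in W'$. Impose $\langle\mathbf a_j,z_w-z_{w'}\rangle=0$ for each arc $(w,w')$ of color $j$ inside $W'$.

We claim that in every solution over $\mathbb Q(\mathbf A)$, all the $z_w$ are equal. Constant assignments are always solutions, and specialization cannot increase rank. So it suffices to prove the claim for $\mathbf a_j=(1,t_j,\dots,t_j^{d-1})$.

Suppose that this system has a nonconstant solution. Clear its denominators, and let $f(w)$ be the polynomial in $T$ with coefficient vector $z_w$. The level sets $W_1,W_2,\dots$ of $f$ are proper subsets of $W'$, so $e(W_i)\le(d+9)|W_i|\log_2|W_i|$ by minimality.

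On $W'\times\{0,1\}$, give both copies of $w$ the polynomial $f(w)$. Join $(w,0)$ to $(w',1)$ for each arc $(w,w')$ between different level sets. Each color gives a matching, so Lemma C.2 bounds the number of these arcs by
$$(d+9)\sum_i|W_i|\log_2\frac{|W'|}{|W_i|}.$$
Adding the arcs inside the level sets contradicts (9). This proves the claim.

The system is a pencil, and the actual points $z_w=w$ satisfy each of its equations at $A$ up to error $\tau$. Fix distinct $w,w'\in W'$. Lemma B.2, applied to the coordinates of $z_w-z_{w'}$, gives $\|w-w'\|\lesssim\tau$. ∎

### C.3 Multiplicities and completing the proof

Since $\ell\ge2$, the assumption on $D$ gives $D>(d+9)(\ell+2)\ge4(d+\ell)+18$. In particular $\log_2D\le D/4$ and $\ell n\le M$. Hence $\Lambda\le d+\ell+\log_2D\le D/2$, and Theorem 4.1 applies with $\varepsilon=1/2$. Using $\log_2n\le\ell-1$ and $\log_2\ell\le\ell-1$, the assumption also gives
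$$\Big(1-\frac1\ell\Big)D>(d+9)\log_2(\ell n). \tag{10}$$

Algorithm 1 returns at most $n^4$ candidates. Each $x_i$ is within $\rho$ of one of them, for a known $\rho$ with $\delta\le\rho\lesssim\delta$.

*Discarding and thinning.* Discard every candidate $w$ for which some $\langle a_j,w\rangle$ is more than $2R\rho$ from all entries of $S_j$. No candidate within $\rho$ of an $x_i$ is discarded.

Put $\Gamma':=4R\ell n\Gamma$. While two candidates are within $\Gamma'\rho$ of each other, delete one of them and multiply $\rho$ by $1+\Gamma'$. There are at most $n^4$ deletions, so $\rho\lesssim\delta$ still holds at the end. The remaining set $W$ has three properties:

- Its points are more than $\Gamma'\rho$ apart.
- Each $x_i$ is within $\rho$ of some $w(i)\in W$.
- For all $w\in W$ and all $j$, the value $\langle a_j,w\rangle$ is within $2R\rho$ of an entry of $S_j$.

*The size of $W$.* Suppose that $W$ has a subset of $\ell n$ points. For each $j$, partition this subset by the nearest entry of $S_j$, breaking ties arbitrarily. The projection varies by at most $4R\rho$ on each class, and at most $n$ classes are singletons. So at least $D(\ell-1)n$ pairs $(j,w)$ have $w$ in a larger class. By (10), this exceeds $(d+9)\,\ell n\log_2(\ell n)$. Lemma C.3 gives two points within $4R\Gamma\rho\le\Gamma'\rho$, a contradiction. Hence $|W|<\ell n$.

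*The linear system.* For each $j$, join $w,w'\in W$ when $|\langle a_j,w-w'\rangle|\le4R\rho$, and call the connected components the *$j$-clusters*. The entry of $S_j$ that comes from $x_i$ is within $R\rho+\delta\le2R\rho$ of $\langle a_j,w(i)\rangle$. All points of $W$ that project within $2R\rho$ of this entry lie in one $j$-cluster. So the algorithm can assign the entry to the $j$-cluster of $w(i)$.

Let $n_{j,\mathcal C}$ be the number of entries assigned to the $j$-cluster $\mathcal C$. The multiplicities $m(w):=|\{i:w(i)=w\}|$ satisfy
$$\sum_{w\in\mathcal C}m(w)=n_{j,\mathcal C}\qquad\text{for every }j\text{ and every }j\text{-cluster }\mathcal C. \tag{11}$$

Suppose that (11) has two different real solutions, and let $W'$ be the support of their difference. No cluster meets $W'$ in exactly one point. So for every $j$, the $j$-clusters partition $W'$ into classes of size at least two, on which the projection varies by at most $4R\rho\ell n$. By (10), $D|W'|>(d+9)|W'|\log_2|W'|$. Lemma C.3 gives two points within $\Gamma'\rho$, again a contradiction.

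Gaussian elimination on (11) therefore finds $m$. The algorithm outputs each $w\in W$ with multiplicity $m(w)$, which is the multiset $\{w(1),\dots,w(n)\}$. Its error is at most $\rho\lesssim\delta$, and every step takes polynomial time. This proves Theorem 4.2. ∎

## D Proof of Theorem 4.3

For (a), take $n=D$ and let every list consist of all entries of $y$. For (b), take $n=2$ and $S_j=(y_j,-y_j)$. In both cases $x$ is consistent and $D\le M\le D^2$.

If $D\ge100$, then $\Lambda\le(D+1)/2+2\log_2D+1\le2D/3$. Theorem 4.1 with $\varepsilon=1/3$ gives polynomially many candidates, one of them at distance $\lesssim\delta$ from $x$. If $D<100$, we instead try all choices of entries from the first $d$ lists and solve each $d\times d$ system. By Lemma B.2, these candidates have the same property.

(a) Output the candidate $\hat x$ minimizing $\|\mathrm{sort}(A\hat x)-\mathrm{sort}(y)\|_\infty$. Sorting does not increase $\ell_\infty$ distances, so the minimum is $\lesssim\delta$. Hence $\|A\hat x-\Pi'Ax\|\lesssim\delta$ for some permutation matrix $\Pi'$.

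The main theorem of [23] states that for $D\ge2d$ and almost every $A'\in\mathbb R^{D\times d}$, the equality $A'z=\Pi'A'z'$ implies $z=z'$. So appending a coordinate of $z-z'$ as a row to the pencil $[\mathbf A,\,-\Pi'\mathbf A]$ does not increase its generic rank. Each such coordinate therefore vanishes on the kernel of this pencil over $\mathbb Q(\mathbf A)$. Lemma B.2 gives $\|\hat x-x\|\lesssim\delta$.

(b) Output the candidate $\hat x$ minimizing $\||A\hat x|-y\|_\infty$. The minimum is $\lesssim\delta$, so for each $j$ there is a sign $\xi_j\in\{\pm1\}$ with $|\langle a_j,\hat x-\xi_jx\rangle|\lesssim\delta$. Since $D\ge2d-1$, one sign $\xi$ occurs at least $d$ times. Lemma B.2, applied to those rows, gives $\|\hat x-\xi x\|\lesssim\delta$. ∎
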